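# QUANTUM LEARNING OF MAJORITY WITHOUT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hunziker, Meyer, Park, Pommersheim and Rothstein proved that their algorithm, Amplified Impatient Learning, solves the MAJORITY problem on $n$ bits with $O(\sqrt n)$ quantum queries. Their proof determines the entire spectrum of the membership query matrix. We give a proof that computes no eigenvalue. The algorithm is built on an optimal measurement, which must do at least as well as each of two measurements made from single-qubit gates. The success amplitudes of these two differ by a single binomial term. The argument treats even and odd $n$ together and gives explicit constants.

2020 Mathematics Subject Classification: 81P68, 68Q12, 68Q32.

Key Words: quantum algorithms, concept learning, square root measurement.

## 1. Introduction

Many quantum algorithms, Grover's [1] and Bernstein and Vazirani's [2] among them, identify an unknown function by querying it in superposition. Hunziker, Meyer, Park, Pommersheim and Rothstein [3] viewed such algorithms as learning a *concept*, and found a general way to design them. One makes a single query, applies the best possible unitary transformation, and amplifies the amplitude $s$ of the correct answer. They called this *Amplified Impatient Learning*. It costs $O(1/s)$ queries, so the work in any application is to bound $s$ from below.

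Their principal application is MAJORITY, in which the student must find a hidden $n$-bit string $a$ by asking whether chosen strings agree with $a$ in at least half of their bits. This takes $\Omega(n)$ queries classically. Theorem 7.1 of [3] states that Amplified Impatient Learning needs only $O(\sqrt n)$ queries, given both membership and equivalence oracles.

The proof in [3] identifies $s$ as the mean absolute eigenvalue of a $2^n\times2^n$ matrix. It reduces odd $n$ to even $n$, evaluates an alternating double sum of binomial coefficients for each eigenvalue, locates the smallest eigenvalue, and estimates it in two cases by Stirling's formula. Up to scale these eigenvalues are the Fourier coefficients of the majority function, whose closed form is also derived in O'Donnell's book [4, §5.3].

In this paper we show that none of this is needed. Since $s$ is the *best* amplitude attainable, any other transformation gives a lower bound for it. We try two, which differ by a bit flip, and subtract the resulting amplitudes. Everything cancels except one layer of the cube, and on that layer all terms have the same phase.

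In §2 we fix the model. In §3 and §4 we prove the two standard facts behind the algorithm, so that the main proof, in §5, relies on no result from [3]. In §6, which is not needed for MAJORITY, we recover the other application in [3], BATTLESHIP. We close in §7 with some related problems.

## 2. Quantum concept learning

A *concept* on a set $X$ of size $N\ge2$ is a function $X\to\mathbb Z_2$. As in [3], we consider classes $\{c_a\mid a\in X\}$ indexed by $X$ itself, and single out an element $0\in X$. When the target concept is $c_a$, the *membership oracle* and the *equivalence oracle* act on $\mathbb C^X$ by

$$
U_a|x\rangle=(-1)^{c_a(x)}|x\rangle,\qquad E_a=I-2|a\rangle\langle a|,
$$

respectively. Let $F$ be a unitary taking $|0\rangle$ to the equal superposition.

**Definition.** The *membership query matrix* $A$ has $a$th column $U_aF|0\rangle$, *i.e.*,

$$
A_{xa}=(-1)^{c_a(x)}/\sqrt N .
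$$

Let $B=\sqrt{A^\dagger A}$ be the positive semi-definite square root. By the polar decomposition there is a unitary $S$ with

$$
SA=B. \tag{2.1}
$$

If $A$ is singular there are many such $S$, and any of them will do.

## 3. Impatient learning

A student who queries the equal superposition once, applies a unitary $T$, and measures, obtains the target $a$ with amplitude $(TA)_{aa}$. The following inequality says that $T=S$ is the best choice.

**Proposition 3.1.** *Suppose $B$ has constant diagonal $s$. Then for every unitary $T$,*

$$
\sum_a|(TA)_{aa}|^2\le Ns^2 .
$$

*Proof.* Put $C=\sqrt B$ and $D=TS^\dagger C$, so that $TA=DC$. Column $a$ of $C$ has squared length $B_{aa}=s$. By the Cauchy–Schwarz inequality, $|(DC)_{aa}|^2$ is at most $s$ times the squared length of row $a$ of $D$. These squared lengths sum to $\operatorname{tr}(D^\dagger D)=\operatorname{tr}B=Ns$. ∎

Now let $X$ be an abelian group. Call a matrix *invariant* if it commutes with every translation $L_g:|x\rangle\mapsto|x+g\rangle$. Sums, products and adjoints of invariant matrices are invariant, and an invariant matrix has constant diagonal.

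**Corollary 3.2.** *Suppose $c_a(x)$ depends only on $x-a$. Then $B$ has a constant diagonal $s$, and every invariant unitary $T$ satisfies*

$$
|(TA)_{00}|\le s .
$$

*Proof.* $A$ is invariant. Hence so is $B$, which is a polynomial in $A^\dagger A$, and so is $TA$. Both therefore have constant diagonal, and Proposition 3.1 applies. ∎

**Remark.** Proposition 3.1 is the known optimality of the square root measurement [5–7], and this use of Cauchy–Schwarz is familiar in that subject (compare [8]). Here it replaces the analysis of critical points on the unitary group in [3].

## 4. Amplification

Suppose $T$ is unitary and $TA$ has constant diagonal $t>0$. Set $\theta=\arcsin t$ and $q=\lfloor\pi/(4\theta)\rfloor$.

> **Amplified Impatient Learning**
>
> **1.** Prepare $W|0\rangle$, where $W=TU_aF$.
>
> **2.** Apply $WE_0W^\dagger E_a$ a total of $q$ times.
>
> **3.** Measure in the computational basis.

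The algorithm of [3] is the case $T=S$, $t=s$, and we mean this case unless we say otherwise. Its $q$ is the nearest integer to $\pi/(4\theta)-1/2$, as there. The fixed reflection $E_0$ costs no query.

**Theorem 4.1** ([3, Theorem 4.1]). *The algorithm makes $2q+1$ membership queries and $q\le\pi/(4t)$ equivalence queries. It returns $a$ with probability at least $\max\{1-t^2,t^2\}$.*

*Proof.* The query counts are immediate, since $\theta\ge t$. The rest is the usual analysis of amplitude amplification [9]. Write

$$
|\psi\rangle=W|0\rangle=TA|a\rangle=\sin\theta\,|a\rangle+\cos\theta\,|\nu\rangle,
$$

with $|\nu\rangle$ a unit vector orthogonal to $|a\rangle$. On the real plane spanned by $|\nu\rangle$ and $|a\rangle$, $E_a$ is the reflection fixing $|\nu\rangle$, and $-WE_0W^\dagger=2|\psi\rangle\langle\psi|-I$ is the reflection fixing $|\psi\rangle$. So, up to sign, each round rotates the plane by $2\theta$, and the success probability is $\sin^2((2q+1)\theta)$.

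The angle $(2q+1)\theta$ is within $\theta$ of $\pi/2$, so this probability is at least $\cos^2\theta=1-t^2$. If $t^2>1-t^2$, then $\theta>\pi/4$, so $q=0$ and the probability equals $t^2$. ∎

## 5. The MAJORITY problem

Let $X=\mathbb Z_2^n$ and $h=\lfloor n/2\rfloor$, and let $\operatorname{wt}$ denote Hamming weight. The MAJORITY concepts are

$$
m_a(x)=\begin{cases}1&\text{if }\operatorname{wt}(x-a)\le h;\\ 0&\text{otherwise.}\end{cases}
$$

They satisfy the hypothesis of Corollary 3.2. Here is Theorem 7.1 of [3], with constants.

**Theorem 5.1.** *For every $n\ge1$, Amplified Impatient Learning solves MAJORITY with at most $\pi\sqrt n+1$ membership queries and $\frac\pi2\sqrt n$ equivalence queries. For every target it succeeds with probability at least $\max\{1-s^2,s^2\}$.*

*Proof.* By Theorem 4.1 it suffices to show that $s\ge1/(2\sqrt n)$. Let

$$
\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
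R=\frac1{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix},\qquad
T_b=\sigma^b\otimes R^{\otimes(n-1)}\quad(b=0,1).
$$

Translations are tensor products of $I$ and $\sigma$, and $R$ commutes with $\sigma$, so each $T_b$ is an invariant unitary. By Corollary 3.2, the amplitudes

$$
t_b=(T_bA)_{00}=\frac{\sqrt2}{2^n}\sum_{y\in\mathbb Z_2^{n-1}}i^{\operatorname{wt}(y)}(-1)^{m_0(by)} \tag{5.1}
$$

both have absolute value at most $s$. Here $by$ is the bit $b$ followed by the string $y$.

Now subtract. The values $m_0(0y)$ and $m_0(1y)$ agree unless $\operatorname{wt}(y)=h$, in which case they are $1$ and $0$. Thus

$$
t_1-t_0=\sqrt2\,i^h\,p,\qquad\text{where}\quad p=\frac1{2^{n-1}}\binom{n-1}{h}=\frac1{4^h}\binom{2h}{h}, \tag{5.2}
$$

the last equality holding for both $n=2h$ and $n=2h+1$. Therefore $s\ge\frac12|t_1-t_0|=p/\sqrt2$.

It remains to check that $p^2\ge1/(2n)$. For $n=1$ we have $p=1$, and otherwise

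$$
p^2=\prod_{k=1}^h\Bigl(1-\frac1{2k}\Bigr)^2\ge\frac14\prod_{k=2}^h\Bigl(1-\frac1k\Bigr)=\frac1{4h}\ge\frac1{2n}.\qquad∎
$$

The ingredients of this calculation have earlier sources. The matrix $R^{\otimes n}$ is, up to a phase, the mixing matrix of Hogg's structured search [10]. Powers of $i$ are also what allow Hunziker and Meyer to learn a string from its Hamming distances modulo 4 [11].

The closest antecedent is the derivation in [4, §5.3]. It also takes a difference in one bit to reach the middle layer, then applies the noise operator with an indeterminate correlation $\rho$ and extracts the Fourier coefficients. Up to a phase, $R$ is the one-bit noise operator at $\rho=-i$. Our observation is that at this value the operator is unitary, so one evaluation bounds $s$ and no coefficient has to be extracted.

The following two remarks are not needed for the theorem.

**Remark.** The proof shows that one of $|t_0|,|t_1|$ is at least $1/(2\sqrt n)$, and both can be computed in advance from (5.1). Theorem 4.1 then applies to the corresponding $T_b$, multiplied by a phase. So the same query bounds hold with $S$ replaced by one layer of single-qubit gates.

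**Remark.** The success probability, which is always at least $1/2$, tends to $1$. Let $e_j$ be the $j$th string of weight one. By the count used for (5.2), columns $0$ and $e_j$ of $A$, and hence of $B=SA$, are at distance $2\sqrt p$. Comparing their entries in row $e_j$ gives $|B_{e_j0}|\ge s-2\sqrt p$ for all $j$. Column $0$ of $B$ is a unit vector, so $s\le2\sqrt p+1/\sqrt n$. Since $p^2\le\prod_{k=1}^h\frac{2k-1}{2k+1}\le1/n$, the failure probability is at most $s^2\le9/\sqrt n$.

## 6. The BATTLESHIP problem

Let $X=\mathbb Z_N$, let $c_0$ be the indicator function of an interval of $d<N$ consecutive residues, and let $c_a(x)=c_0(x-a)$. In SMALLSHIP the length $d$ is fixed. In BIGSHIP it is the nearest integer to $\alpha N$, for a fixed $\alpha\in(0,1/2)$.

**Theorem 6.1** ([3, Theorem 6.1]). *Amplified Impatient Learning solves SMALLSHIP with $O(\sqrt N)$ queries, and this order is optimal. On BIGSHIP it makes $\Omega(\sqrt N/\log N)$ queries, although $O(\log N)$ suffice.*

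*Proof.* Taking $T=I$ in Corollary 3.2 gives $s\ge1/\sqrt N$, so $O(\sqrt N)$ queries suffice for every $d$. For optimality, restrict the target to $M=\lfloor N/d\rfloor$ disjoint ships. Each query to either oracle then tests at most one of these $M$ candidates. Finding the one marked item among $M$ with probability at least $1/2$ takes $\Omega(\sqrt M)$ quantum queries [12].

For BIGSHIP we need an upper bound on $s$, and here we follow [3] in using eigenvalues. The circulant matrix $A$ has eigenvalues $\lambda_j$, for $-N/2<j\le N/2$, on the Fourier basis, and $Ns=\operatorname{tr}B=\sum_j|\lambda_j|$. An interval has two ends, so $(I-L_1)A$ is $2/\sqrt N$ times a difference of two translations. Hence

$$
\frac{4|j|}{N}\,|\lambda_j|\le|1-e^{2\pi ij/N}|\,|\lambda_j|\le\frac4{\sqrt N}.
$$

Together with $|\lambda_0|\le\sqrt N$, this gives $s=O(\log N/\sqrt N)$. So the algorithm makes $2q+1\ge1/s-1=\Omega(\sqrt N/\log N)$ membership queries. On the other hand, for large $N$, querying $0,d,2d,\dots$ classically finds both a hit and a miss in $O(1/\alpha)$ steps. Bisection between them locates an end of the ship in $O(\log N)$ more. ∎

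## 7. Conclusion

We have obtained the $O(\sqrt n)$ bound for MAJORITY from the Cauchy–Schwarz inequality, one subtraction and a telescoping product. The subtraction does not depend on the radius. For Hamming balls of any radius $r<n$ it gives $s\ge\sqrt2\,\binom{n-1}{r}/2^n$, so the same query bound holds whenever $|r-n/2|=O(\sqrt n)$.

Learning problems with $\mathbb Z_2^n$ symmetry are also studied as Boolean hidden shift problems. Childs, Kothari, Ozols and Roetteler [13] express the one-query success probability through the sum of the absolute values of the Fourier coefficients. Corollary 3.2 is a way to bound that sum without knowing its terms.

Theorem 5.1 concerns one algorithm, and we do not claim that $\sqrt n$ is the optimal order for MAJORITY. For the different problem of finding the $k$ variables on which a majority function depends, Belovs gave an $O(k^{1/4})$ query algorithm [14], and Krivcenko, Nguyen and de Wolf recently showed that $\Theta(\log k)$ is the correct order [15]. Both use the adversary semidefinite program. It would be interesting to reach such bounds by an argument as elementary as that of §5.

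## References

[1] L. K. Grover, "A fast quantum mechanical algorithm for database search", in *Proceedings of the 28th Annual ACM Symposium on the Theory of Computing* (New York: ACM 1996) 212–219.

[2] E. Bernstein and U. Vazirani, "Quantum complexity theory", *SIAM J. Comput.* **26** (1997) 1411–1473.

[3] M. Hunziker, D. A. Meyer, J. Park, J. Pommersheim and M. Rothstein, "The geometry of quantum learning", quant-ph/0309059; *Quantum Inform. Processing* **9** (2010) 321–341. Theorem numbers refer to the arXiv version.

[4] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge: Cambridge University Press 2014).

[5] C. W. Helstrom, *Quantum Detection and Estimation Theory* (New York: Academic 1976).

[6] M. Sasaki, K. Kato, M. Izutsu and O. Hirota, "Quantum channels showing superadditivity in classical capacity", quant-ph/9801012; *Phys. Rev. A* **58** (1998) 146–158.

[7] Y. C. Eldar and G. D. Forney, Jr., "On quantum detection and the square-root measurement", quant-ph/0005132; *IEEE Trans. Inform. Theory* **47** (2001) 858–872.

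[8] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity", *J. Math. Phys.* **43** (2002) 2097–2106.

[9] G. Brassard, P. Høyer, M. Mosca and A. Tapp, "Quantum amplitude amplification and estimation", quant-ph/0005055; *Contemporary Mathematics* **305** (2002) 53–74.

[10] T. Hogg, "Highly structured searches with quantum computers", *Phys. Rev. Lett.* **80** (1998) 2473–2476.

[11] M. Hunziker and D. A. Meyer, "Quantum algorithms for highly structured search problems", *Quantum Inform. Processing* **1** (2002) 145–154.

[12] M. Boyer, G. Brassard, P. Høyer and A. Tapp, "Tight bounds on quantum searching", quant-ph/9605034; *Fortsch. Phys.* **46** (1998) 493–506.

[13] A. M. Childs, R. Kothari, M. Ozols and M. Roetteler, "Easy and hard functions for the Boolean hidden shift problem", arXiv:1304.4642.

[14] A. Belovs, "Quantum algorithms for learning symmetric juntas via the adversary bound", arXiv:1311.6777.

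[15] A. Krivcenko, T. Nguyen and R. de Wolf, "Fast quantum algorithms for learning linear threshold functions", arXiv:2609.40331.
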